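# The Price of Stationarity in Multi-Agent Reinforcement Learning: A Tight Horizon–Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonstationary coarse correlated equilibria (CCE) of Markov games can be learned from polynomially many samples. For stationary CCE, the natural solution concept in discounted games, computation is known to be hard. It has remained unclear how much *data* is needed, and whether the amount must grow exponentially with the number of agents $n$. We determine the optimal exponent as a function of the number of agents, the effective horizon $H=1/(1-\gamma)$ and the accuracy $\varepsilon$. With a generative model and a fixed number of actions per agent, the sample complexity is

$$\exp\Big(\widetilde\Theta\big(\min\{n,\;H^{5/2}/\varepsilon^2\}\big)\Big)$$

whenever $\varepsilon$ is below a universal constant and there are at least $\sqrt H$ states. The curse of multiagency is therefore unavoidable up to about $H^{5/2}/\varepsilon^2$ agents, after which the cost grows only polynomially in $n$. Our algorithm selects a support for the equilibrium without estimating any value function. Its analysis uses Gaussian integration by parts to bound how many agents can matter for the future. The lower bound uses a game whose equilibria force the state to diffuse, which amplifies each agent's influence by $\sqrt H$.

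## 1 Introduction

Markov games (Shapley, 1953) are the standard model of multi-agent reinforcement learning (MARL). Several agents act in a shared environment, each with its own rewards, and the learner looks for a joint policy from which no agent wants to deviate. Nash equilibria can require exponentially many queries even with a single state (Babichenko, 2016; Rubinstein, 2016). Most guarantees for many agents therefore concern coarse correlated equilibria (CCE).

When the interaction has no fixed end, one would like the equilibrium to be *stationary*, so that play depends on the current state and needs no clock or memory. Such equilibria always exist in discounted games (Fink, 1964). With one agent, stationarity costs nothing. This paper determines its statistical cost with many agents.

### 1.1 Open questions of stationary MARL

**The curse of multiagency.** A game with $n$ agents and $A$ actions each has $A^n$ joint actions at each of its $S$ states. Whether a learner can avoid this factor depends on the policy it must return.

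- *Nonstationary equilibria.* Adaptive sampling gives bounds polynomial in all parameters (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023). For horizon $H$ and a generative model, Li et al. (2022) need $\widetilde O(H^4SnA/\varepsilon^2)$ samples. These methods use the fact that continuation values do not depend on the policy at the current step.
- *Stationary equilibria.* Here the policy at a state changes the continuation values at that same state. The circularity makes computation PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Those results do not bound the number of samples: their hard instances are turn-based, and the entire model can be estimated from polynomially many samples.

**The role of the horizon.** A patient agent cares about very small effects on the transition, because they accumulate. A longer horizon can thus increase the *number* of agents who matter for the future, and so enter the exponent of the sample complexity. This leads to the question:

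> *When can the curse of multiagency be broken for stationary CCE, and how does the answer depend on the horizon and the accuracy?*

| Method | Equilibrium | Sample complexity |
|---|---|---|
| Q-FTRL (Li et al., 2022) | nonstationary CCE, horizon $H$ | $\widetilde O(H^4SnA/\varepsilon^2)$ |
| SPoCMAR (Daskalakis et al., 2023) | nonstationary CCE | $\mathrm{poly}(n,S,A,H,1/\varepsilon)$ |
| Sampling every joint action | stationary CCE | $A^n\,\mathrm{poly}(n,S,H,1/\varepsilon)$ |
| **Upper bound (Theorem 2)** | stationary CCE | $(2n)^{\widetilde O(H^{5/2}/\varepsilon^2)}$ |
| **Lower bound (Theorem 3)** | stationary CCE | $\exp(\Omega(\min\{n,H^{5/2}/\varepsilon^2\}))$ |

*Table 1. Sample complexity of finding an $\varepsilon$-approximate Markov CCE. The last three rows treat $A$ as a constant.*

### 1.2 Contributions

- We give a condition on sets of joint actions, checked separately at each state, which guarantees that they support an approximate stationary CCE (Theorem 1).
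- We design an algorithm that finds such sets and learns an $\varepsilon$-stationary CCE from $(2n)^{\widetilde O(A^3H^{5/2}/\varepsilon^2)}$ samples (Theorem 2). The degree of this polynomial does not depend on $n$.
- We prove that $\exp(\Omega(\min\{n,H^{5/2}/\varepsilon^2\}))$ samples are necessary, even with binary actions, deterministic rewards and a known transition kernel (Theorem 3).

To our knowledge, no earlier work gives matching bounds for this problem.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. Vector inequalities are entrywise. The symbols $c,C$ denote positive universal constants whose values may change. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $n,S,A,H,1/\varepsilon$.

### 1.3 Related works

**Hardness in Markov games.** Farina et al. (2026) extend PPAD-hardness of stationary CCE to single-controller games. Foster et al. (2023) prove exponential generative-model lower bounds for sparse CCE, a different notion in which the output mixes a few product policies. D'Andrea and Light (2026) study an alternative to stationary CCE for decentralized learners.

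**Ideas used in the upper bound.** We use the dual view of correlated equilibria due to Hart and Schmeidler (1989), which Papadimitriou and Roughgarden (2008) made algorithmic. Al-Najjar and Smorodinsky (2000) showed that few independent agents can be pivotal. Summing influences by moving all strategies together goes back to Owen's (1972) formula for the Shapley value. Our entropy argument is related to Neyman's (2013) bound on the variation of martingales, and plays the role of the total-variance bound of Azar et al. (2013). The exploration bonus is that of EXP3.P (Auer et al., 2002).

**Ideas used in the lower bound.** We reduce from finding approximate fixed points, whose query hardness is due to Hirsch et al. (1989) and, in the Euclidean norm, to Rubinstein (2016). Imitation games and threshold encodings appear in Babichenko (2016). Passing marginals between states through value functions is also the mechanism behind the gadgets of Daskalakis et al. (2023).

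## 2 Preliminaries

### 2.1 Discounted Markov games

A game has states $\mathcal S=[S]$, joint actions $\mathcal A=[A]^n$ with $A\ge2$, rewards $r_i(s,a)\in[0,1]$, transition vectors $P_{s,a}\in\Delta(\mathcal S)$, and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. We write $(b,a_{-i})$ for $a$ with its $i$-th entry replaced by $b$.

**Policies and value functions.** A stationary policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$, which may correlate the agents. It induces reward vectors $r_i^\pi$ and a transition matrix $P_\pi$. Define

$$G_\pi=(I-\gamma P_\pi)^{-1},\qquad V_i^\pi=G_\pi r_i^\pi\in[0,H]^S.$$

The entry $G_\pi(s,z)$ is the expected discounted number of visits to $z$ starting from $s$.

### 2.2 Stationary equilibria

An agent who ignores her recommendations faces an MDP. At state $s$, action $b$ has reward $\mathbb E_{a\sim\pi(s)}r_i(s,(b,a_{-i}))$ and transition vector $\mathbb E_{a\sim\pi(s)}P_{s,(b,a_{-i})}$. Let $V_i^{\dagger,\pi}$ be its optimal value. We call $\pi$ an **$\varepsilon$-stationary CCE** if

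$$\mathsf{gap}(\pi):=\max_{i,s}\big\{V_i^{\dagger,\pi}(s)-V_i^\pi(s)\big\}\le\varepsilon .$$

This is the perfect CCE of Daskalakis et al. (2023), with unnormalized values.

## 3 Stationary Equilibria on Restricted Supports

A learner with far fewer than $A^n$ samples must commit to a small set of joint actions. We now describe which sets suffice. For $\varepsilon\in(0,H]$, put

$$\eta=\frac{\varepsilon}{120AH},\qquad L=4\log\frac{SH}{\eta}.\tag{1}$$

### 3.1 Tests and covers

**Definition 1.** A *test* consists of weights $\lambda\in\Delta([n]\times[A])$, a map $\varphi:\mathcal S\to\mathbb R^S$ with $\|\varphi(z)\|_2\le2$, and vectors $W_1,\dots,W_n\in\mathbb R^S$ of the form

$$W_i(z)=c_i+\langle w_i,\varphi(z)\rangle+\psi_i(z),\qquad c_i\in\mathbb R,\quad \|w_i\|_2\le6,\quad|\psi_i(z)|\le2\|\varphi(z)\|_2^2.\tag{2}$$

At a state $s$, the test defines

$$Q_i(a)=\frac{r_i(s,a)}H+\gamma P_{s,a}W_i,\qquad \kappa(a)=\frac1H+\frac1L\,\mathbb E_{z\sim P_{s,a}}\|\varphi(z)\|_2^2,$$

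$$\Psi(a)=\sum_{i,b}\lambda_{i,b}\big[Q_i(b,a_{-i})-Q_i(a)\big]-30A\eta\,\kappa(a).\tag{3}$$

A set $\mathcal B_s\subseteq\mathcal A$ is a *cover* at $s$ if, for every test, some $a\in\mathcal B_s$ has $\Psi(a)\le0$.

Here $W_i$ is a candidate continuation value, scaled by $1/H$. The sum in (3) is a weighted gain from deviating. The slack $\kappa(a)$ is larger for joint actions that change the future more.

The full set $\mathcal A$ is a cover. Indeed, if each $a_i$ is drawn independently with probabilities proportional to $\lambda_{i,\cdot}$, the sum in (3) has mean zero.

### 3.2 Properties of covers

The first result shows that the slack can be chosen so that its total along a trajectory is bounded. Define the nonnegative matrix

$$D_\pi(s,z)=\sum_{s'}P_\pi(s,s')\Big(\sqrt{G_\pi(s',z)}-\sqrt{G_\pi(s,z)}\Big)^2 .$$

**Lemma 1.** *There is a nonnegative vector $\kappa_\pi\in\mathbb R^S$, continuous in $\pi$, such that*

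$$\kappa_\pi=\tfrac1H\mathbf 1+\tfrac1LD_\pi\kappa_\pi\qquad\text{and}\qquad G_\pi\kappa_\pi\le2\cdot\mathbf 1 .$$

**Theorem 1 (Existence on covers).** *If $\mathcal B_s$ is a cover at every state $s$, then some $\pi\in\prod_s\Delta(\mathcal B_s)$ has $\mathsf{gap}(\pi)\le\varepsilon/2$.*

Both proofs are in Appendix B.

## 4 Learning from a Simulator: Algorithm and Theory

### 4.1 Problem setting and goal

**Data collection.** The learner has a generative model. One sample at a chosen pair $(s,a)$ returns the rewards $(r_i(s,a))_{i\in[n]}$ and an independent next state from $P_{s,a}$. Pairs may be chosen adaptively.

**Goal.** We want an $\varepsilon$-stationary CCE from as few samples as possible. In view of PPAD-hardness, we place no limit on computation.

### 4.2 Algorithm design

Set

$$m=\Big\lceil\frac{100L^3\sqrt H}{\eta^2}\Big\rceil,\qquad T=\Big\lceil\frac{\log A}{\eta^2}\Big\rceil,\qquad q=(n+1)^{-m}e^{-3mAL}.\tag{4}$$

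**Generating candidate joint actions.** The first routine guesses at most $m$ agents who care about the future and gives them random strategies. All other agents learn from immediate rewards alone.

> **Algorithm 1: Probe$(s)$**
>
> 1. Make the following independent uniform draws:
>    - a set $I\subseteq[n]$ of size at most $m$;
>    - for each $i\in I$, a distribution $x_i\in\Delta([A])$ whose entries are multiples of $1/T$;
>    - scales $\omega_1,\dots,\omega_T$ from $\Omega=\{2^{-j}:0\le j\le\lceil\log_2(2H)\rceil\}$.
> 2. For $t=1,\dots,T$:
>    - For $i\in I$, set $x_i^t=x_i$. For $i\notin I$, set $p_i^t(b)\propto\exp\big(\eta\sum_{u<t}g_i^u(b)\big)$ and $x_i^t(b)=(1-\eta A)p_i^t(b)+\eta$.
>    - Draw $a_i^t\sim x_i^t$ independently over $i$.
>    - For $i\notin I$ and $b\in[A]$, query $(s,(b,a^t_{-i}))$ and set $g_i^t(b)=\omega_t\,r_i(s,(b,a^t_{-i}))+4\eta/x_i^t(b)$.
> 3. Return $a^t$ for a uniformly random $t\in[T]$.

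**Overall pipeline.** Repeating this routine produces a cover. We then estimate the model near the cover and solve the restricted problem. Let

$$K=\Big\lceil\frac Cq\Big(nAS\log\frac2q+\log\frac{2S}\delta\Big)\Big\rceil,\qquad N=\Big\lceil\frac{CH^4}{\varepsilon^2}\Big(S+\log\frac{2SKnA}\delta\Big)\Big\rceil .$$

> **Algorithm 2: Cover-and-Solve**
>
> 1. For each $s$, let $\mathcal B_s$ consist of the outputs of $K$ independent runs of Probe$(s)$.
> 2. For all $s$, $a\in\mathcal B_s$, $i$ and $b$, record the rewards at $(s,(b,a_{-i}))$ and estimate its transition vector from $N$ fresh samples.
> 3. Return a policy in $\prod_s\Delta(\mathcal B_s)$ that minimizes the gap in the estimated model.

### 4.3 Theoretical guarantees

**Theorem 2 (Upper bound).** *For every game, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm 2 returns an $\varepsilon$-stationary CCE with probability at least $1-\delta$. It uses at most $(2n)^{E}\log^2(2/\delta)$ samples, where*

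$$E=\frac{CA^3H^{5/2}}{\varepsilon^2}\log^4\frac{SAH^2}{\varepsilon}.$$

**Theorem 3 (Lower bound).** *Suppose $n,H\ge C$, $S\ge\sqrt H$, $A\ge2$ and $0<\varepsilon\le c$. Any algorithm that returns an $\varepsilon$-stationary CCE with probability at least $1/2$ in every game needs at least*

$$\exp\big(c\min\{n,\;H^{5/2}/\varepsilon^2\}\big)$$

*samples in the worst case. This holds even if the transition kernel is known.*

**When the curse can be broken.** We may also run Algorithm 2 with $\mathcal B_s=\mathcal A$, at a cost of $A^n$ times a polynomial. So for fixed $A$, in the range of Theorem 3, the optimal sample size $N^\star$ satisfies

$$\log N^\star=\widetilde\Theta\Big(\min\Big\{n,\;\frac1{(1-\gamma)^{5/2}\varepsilon^2}\Big\}\Big).$$

**Comparisons with prior works.** Theorem 3 separates stationary from nonstationary CCE exponentially, with no complexity assumption. In particular, no learner of stationary CCE is polynomial in all parameters. Theorem 2 separates stationary CCE from Nash equilibria, which need $2^{\Omega(n)}$ queries even at constant accuracy (Rubinstein, 2016).

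**Technical insights.** The following heuristic explains the power $5/2$. Scale values to $[0,1]$. A typical step then moves them by about $H^{-1/2}$, and the tolerated gain per step is $\varepsilon/H^2$.

Under independent play, the agents' *squared* influences on their values sum to about $1/H$. This would allow $H^3/\varepsilon^2$ agents to exceed the tolerance. A CCE, however, may perturb all strategies in a correlated way by about $\varepsilon/H$. After this perturbation the influences *themselves* sum to about $H^{-1/2}/(\varepsilon/H)$, which allows only $H^{5/2}/\varepsilon^2$ such agents. The lower bound makes every step of this count tight.

## 5 Conclusion

The sample complexity of stationary CCE is exponential in $\min\{n,H^{5/2}/\varepsilon^2\}$, up to logarithmic factors in the exponent. We have not determined those factors or the dependence on $A$. The lower bound also leaves open the regimes $\varepsilon\gg1$ and $S\ll\sqrt H$, as well as the weaker goal of equilibrium from a single initial state.

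## A Preliminaries

We use the following standard facts.

**(F1) Fixed points** (Kakutani, 1941). A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

**(F2) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). For any $g^1,\dots,g^T\in[0,5]^A$, the distributions $p^t\propto\exp(\eta\sum_{u<t}g^u)$ satisfy, for every $b$,

$$\sum_t\big(g^t(b)-\langle p^t,g^t\rangle\big)\le\frac{\log A}{\eta}+\frac{25\eta T}8 .$$

**(F3) Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). Consider a set system of VC dimension $D$ on a finite probability space. With probability at least $1-\delta$, an i.i.d. sample of size $Cq^{-1}(D\log(2/q)+\log(1/\delta))$ meets every set of probability at least $q$.

**(F4) Gaussian facts.** If $\zeta$ is a standard Gaussian vector and $F$ is a Lipschitz vector field, then $\mathbb E\langle\zeta,F(\zeta)\rangle=\mathbb E\operatorname{div}F(\zeta)$. Any $S$ standard Gaussian variables satisfy $\mathbb E\max_jZ_j^2\le4\log(\sqrt2S)$.

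**(F5) Bernstein's inequality.** Consider independent centered variables bounded by $B$ in absolute value, with total variance at most $v$. Their sum exceeds $\sqrt{2vL}+2BL/3$ with probability at most $e^{-L}$.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Step 1: associating tests with a policy.** For any $\pi$, define

$$W_i^\pi=G_\pi\big(r_i^\pi/H+30A\eta\,\kappa_\pi\big),\qquad \nu_s(z)=G_\pi(s,z)\kappa_\pi(z).$$

By Lemma 1, each $\nu_s$ has total mass at most $2$. Since $\kappa_\pi\ge1/H$, we can write $W_i^\pi(s)=\langle\nu_s,R_i\rangle$ with

$$R_i(z)=\frac{r_i^\pi(z)}{H\kappa_\pi(z)}+30A\eta\in[0,2].$$

Fix $s$ and put $\varphi(s')=\sqrt{\nu_{s'}}-\sqrt{\nu_s}$, with entrywise operations. Then $\|\varphi(s')\|_2^2\le4$ and

$$\nu_{s'}=\nu_s+2\sqrt{\nu_s}\,\varphi(s')+\varphi(s')^2 .$$

Hence $W_i^\pi$ has the form (2), with $w_i=2R_i\sqrt{\nu_s}$ and $\psi_i(s')=\langle R_i,\varphi(s')^2\rangle$. Indeed $\|w_i\|_2^2\le32$.

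Let $Q_i^\pi(s,a)$ and $\kappa^\pi(s,a)$ be the resulting quantities from Definition 1. They are continuous in $\pi$. The equation in Lemma 1 says that

$$\mathbb E_{a\sim\pi(s)}\kappa^\pi(s,a)=\kappa_\pi(s).\tag{5}$$

**Step 2: finding a fixed point.** Let $\mathcal C_s(\pi)$ be the set of $\mu\in\Delta(\mathcal B_s)$ such that

$$\mathbb E_{a\sim\mu}\big[Q_i^\pi(s,(b,a_{-i}))-Q_i^\pi(s,a)-30A\eta\,\kappa^\pi(s,a)\big]\le0\quad\text{for all }i,b.$$

Every convex combination of these constraints is satisfied by some $a\in\mathcal B_s$, because $\mathcal B_s$ is a cover. By the minimax theorem, $\mathcal C_s(\pi)$ is nonempty. It is convex, and its graph is closed by continuity. By (F1), some $\pi$ satisfies $\pi(s)\in\mathcal C_s(\pi)$ for all $s$.

**Step 3: bounding the gap.** For this $\pi$ and all $i,s,b$, equation (5) gives

$$\mathbb E_{a\sim\pi(s)}Q_i^\pi(s,(b,a_{-i}))\le\frac{r_i^\pi(s)}H+\gamma(P_\pi W_i^\pi)(s)+30A\eta\,\kappa_\pi(s)=W_i^\pi(s).$$

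So $HW_i^\pi$ is a supersolution of the deviator's Bellman equation. Therefore

$$V_i^{\dagger,\pi}\le HW_i^\pi\le V_i^\pi+60A\eta H=V_i^\pi+\varepsilon/2.\qquad\square$$

### B.2 Proof of Lemma 1

We drop the subscript $\pi$. Fix $z$ and let $h=G(\cdot,z)/H\in[0,1]^S$, so that $\gamma Ph\le h$. The function $\Phi(x)=x+x\log(1/x)$ is concave on $[0,1]$, and $0\le x\Phi'(x)\le\Phi(x)$. For $x>0$ and $y\ge0$,

$$(\sqrt y-\sqrt x)^2\le y\log(y/x)-y+x=\Phi(x)+\Phi'(x)(y-x)-\Phi(y).$$

Take $x=h(s)$ and $y=h(s')$, average over $s'\sim P(s,\cdot)$, and multiply by $\gamma$. Since $\gamma(\mathbb Ey-x)\le(1-\gamma)x$, we obtain

$$\gamma D(s,z)/H\le\Phi(h(s))-\gamma\big(P\,\Phi(h)\big)(s).$$

This also holds when $h(s)=0$, because then $h(s')=0$ almost surely. Multiply by the nonnegative matrix $G$, and bound $\Phi$ by its tangent at $1/(SH)$:

$$(GD)(s,z)\le2H\,\Phi(h(s))\le2G(s,z)\log(SH)+2/S .$$

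Every $v\ge0$ satisfies $v\le Gv$. Hence

$$\|GDv\|_\infty\le2\big(1+\log(SH)\big)\|Gv\|_\infty\le\tfrac L2\|Gv\|_\infty .$$

It follows that $v_j=(D/L)^j\mathbf 1/H$ satisfies $\|v_j\|_\infty\le\|Gv_j\|_\infty\le2^{-j}$. The series $\kappa_\pi=\sum_{j\ge0}v_j$ converges uniformly in $\pi$ and has all the stated properties. $\square$

## C Proof of Theorem 2

### C.1 Proof pipeline

The main ingredient is the following lemma, proved in Appendix C.2.

**Lemma 2.** *For every state $s$ and every test, the output $a$ of Probe$(s)$ satisfies $\Psi(a)\le0$ with probability at least $q$.*

**Step 1: the sampled sets are covers.** For every test, $\Psi(a)$ is a linear function of the fixed feature vector

$$\big(1,\ r_i(s,a),\ r_i(s,(b,a_{-i})),\ P_{s,a},\ P_{s,(b,a_{-i})}\big)_{i,b},$$

which has dimension at most $5nAS$. So the sets $\{\Psi\le0\}$ have VC dimension at most $5nAS$. By Lemma 2 and (F3), all the sets $\mathcal B_s$ are covers with probability at least $1-\delta/2$.

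**Step 2: the estimated gap is accurate.** An empirical distribution of $N$ samples has expected $\ell_1$ error at most $\sqrt{S/N}$. By McDiarmid's inequality and a union bound, all estimated transition vectors have error at most $\varepsilon/(8H^2)$, with probability at least $1-\delta/2$.

A policy supported on the sets $\mathcal B_s$ uses only estimated pairs, and so does any unilateral deviation from it. An $\ell_1$ error of $\xi$ in the transitions changes values by at most $H^2\xi$. The estimated gap is therefore within $\varepsilon/4$ of the true gap for all such policies. By Theorem 1, the output has gap at most $\varepsilon$.

**Step 3: counting samples.** The algorithm uses at most $SKnA(T+N)\le(2n)^{CmAL}\log^2(2/\delta)$ samples. Substituting (1) and (4) gives the stated exponent. $\square$

### C.2 Proof of Lemma 2

We first study a *guided* version of Probe that knows the test. We then show that Probe imitates it with sufficient probability. We omit $s$ from the notation.

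**Step 1: the guided process.** Let $\lambda_i=\sum_b\lambda_{i,b}$ and $x_i^\star=\lambda_{i,\cdot}/\lambda_i$, with $x_i^\star$ arbitrary if $\lambda_i=0$. Take $I=\{i:\lambda_i>1/m\}$, so that $|I|\le m$. Agents in $I$ draw from $x_i^\star$ in every round. The other agents compute $x_i^t$ as in Probe and then perturb it, as follows.

Define

$$\Gamma_t=1+\sum_{i\notin I}\sum_b\frac{\lambda_{i,b}}{x_i^t(b)},\qquad \alpha_t=\frac{\eta m}{36\sqrt{L\Gamma_t}} .$$

In round $t$, draw a fresh standard Gaussian $\zeta\in\mathbb R^S$. Let $\theta_i$ be $\langle w_i,\zeta\rangle$ clipped to $[-9\sqrt L,9\sqrt L]$. Given $\zeta$, all agents act independently, and agent $i\notin I$ uses

$$\tilde x_i=x_i^\star+e^{-\alpha_t\lambda_i\theta_i}\,(x_i^t-x_i^\star).$$

Since $\lambda_i\le1/m$,

$$\big|e^{-\alpha_t\lambda_i\theta_i}-1\big|\le\frac{\eta m\lambda_i}{2\sqrt{\Gamma_t}}\le\frac\eta2 .\tag{6}$$

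As $x_i^t\ge\eta$, the vector $\tilde x_i$ is a distribution with $\tilde x_i\ge x_i^t/2$ and $\|\tilde x_i-x_i^t\|_1\le\eta$.

Let $\mathbb E_t$ denote expectation given $a^1,\dots,a^{t-1}$, and put $\kappa_t=\mathbb E_t\kappa(a^t)\in[1/H,1]$. The law of $a^t$ does not involve $\omega_t$. We may therefore choose $\omega_t\in\Omega$ as a function of the past so that

$$\tfrac12<H\omega_t\kappa_t\le1.\tag{7}$$

For vectors $u=(u_i)_i$ in $\mathbb R^S$, define the weighted gain through the transition:

$$\mathcal D_t(u)=\mathbb E_t\sum_{i\notin I}\sum_b\lambda_{i,b}\big(P_{(b,a^t_{-i})}-P_{a^t}\big)u_i .$$

Constants $u_i$ contribute zero, so it remains to treat the other two terms of (2). Let $s'\sim P_{a^t}$ be an auxiliary next state. By definition, $\mathbb E_t\|\varphi(s')\|_2^2\le L\kappa_t$.

**Step 2: controlling the linear term.** Let $u_i=\langle w_i,\varphi(\cdot)\rangle$ and $F(\zeta)=\mathbb E_t[\varphi(s')\mid\zeta]$. The map $F$ is Lipschitz in $\zeta$ and multilinear in the strategies. Moreover, $\partial\tilde x_i/\partial\theta_i=\alpha_t\lambda_i(x_i^\star-\tilde x_i)$. The chain rule gives, almost everywhere,

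$$\operatorname{div}F(\zeta)=\alpha_t\sum_{i\notin I}\mathbb 1\big\{|\langle w_i,\zeta\rangle|<9\sqrt L\big\}\sum_b\lambda_{i,b}\,\mathbb E_t\big[(P_{(b,a^t_{-i})}-P_{a^t})u_i\,\big|\,\zeta\big].$$

Each indicator vanishes with probability at most $2e^{-L}$, and $|u_i|\le12$. So (F4) yields

$$\mathcal D_t(u)\le\alpha_t^{-1}\,\mathbb E_t\langle\zeta,\varphi(s')\rangle+48e^{-L}.$$

Let $Z$ be the maximum of $|\langle\zeta,\varphi(z)\rangle|/\|\varphi(z)\|_2$ over $z$, with $0/0=0$. By (F4), $\mathbb EZ^2\le L$. Cauchy–Schwarz and $\kappa_t\ge1/H$ give

$$\mathbb E_t\langle\zeta,\varphi(s')\rangle\le\sqrt{\mathbb EZ^2\cdot L\kappa_t}\le L\sqrt H\,\kappa_t .$$

By (4) and $48e^{-L}\le\eta/H$, we conclude that

$$\mathcal D_t(u)\le2\eta\kappa_t\Gamma_t.\tag{8}$$

**Step 3: controlling the remainder.** Importance weighting gives $\mathcal D_t(\psi)=\mathbb E_tY(s')$, where

$$Y(z)=\sum_{i\notin I}\psi_i(z)\Big(\frac{\lambda_{i,a_i^t}}{\tilde x_i(a_i^t)}-\lambda_i\Big).$$

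Fix $z$ and condition on $\zeta$. If $\varphi(z)=0$, then $Y(z)=0$. Otherwise $Y(z)/(2\|\varphi(z)\|_2^2)$ is a sum of independent centered terms. Each is bounded by $2/(\eta m)$, and their total variance is at most $2\Gamma_t/m$.

By (F5) and a union bound, with probability at least $1-Se^{-L}$ we have, for all $z$,

$$Y(z)\le2\|\varphi(z)\|_2^2\Big(2\sqrt{\frac{\Gamma_tL}m}+\frac{4L}{3\eta m}\Big)\le\frac{\eta\Gamma_t}L\|\varphi(z)\|_2^2 .$$

Also $|Y(z)|\le16/\eta$ always. Therefore

$$\mathcal D_t(\psi)\le\eta\kappa_t\Gamma_t+16Se^{-L}/\eta\le2\eta\kappa_t\Gamma_t.\tag{9}$$

**Step 4: the guided process finds a good joint action.** Agents in $I$ contribute zero in expectation to the sum in (3), since they play $x_i^\star$ independently of the others. By (7)–(9), the remaining agents satisfy

$$H\omega_t\gamma\,\mathcal D_t(W)\le4\eta\Gamma_t .$$

The bonus in $g_i^t$ pays for this term. Write $r_i^t(b)=r_i(b,a^t_{-i})$. Fact (F2) bounds the regret of $p_i^t$ by $5\eta T$. In addition,

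$$\langle p_i^t,g_i^t\rangle\le\langle x_i^t,g_i^t\rangle+5\eta A=\omega_t\langle x_i^t,r_i^t\rangle+9\eta A .$$

So for every $i\notin I$ and $b$,

$$\sum_t\Big[\omega_t\big(r_i^t(b)-\langle x_i^t,r_i^t\rangle\big)+\frac{4\eta}{x_i^t(b)}\Big]\le(5+9A)\eta T .$$

Furthermore, $\mathbb E_tr_i(a^t)=\mathbb E_t\langle\tilde x_i,r_i^t\rangle\ge\mathbb E_t\langle x_i^t,r_i^t\rangle-\eta$. Sum with weights $\lambda_{i,b}$, and bound the slack from below using (7). Since $A\ge2$,

$$\mathbb E\sum_tH\omega_t\Psi(a^t)\le(10+9A)\eta T-15A\eta T\le-A\eta T .$$

By (2), each $W_i$ has range at most $40$, so $\Psi\ge-42$. Let $\mathcal E$ be the event that $\Psi(a^t)\le0$ for some $t$. The sum above is at least $-42HT\,\mathbb 1_{\mathcal E}$. Under the guided law $\mathbb P$, therefore,

$$\mathbb P(\mathcal E)\ge\frac{\eta}{21H}.\tag{10}$$

**Step 5: removing the perturbation.** Let $\mathbb P^\circ$ be the law of $(a^1,\dots,a^T)$ when agents outside $I$ use $x_i^t$ in place of $\tilde x_i$. We keep the same functions $\omega_t$ of the past. For every $\zeta$, (6) gives

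$$\sum_{i\notin I}\chi^2(\tilde x_i\,\|\,x_i^t)\le\frac{\eta^2m^2}{4\Gamma_t}\sum_{i\notin I}\sum_b\frac{\lambda_{i,b}^2}{x_i^t(b)}\le\frac{\eta^2m}4 .$$

The quantity $1+\chi^2$ is multiplicative over independent coordinates and convex in its first argument. So the conditional second moment of each round's likelihood ratio is at most $e^{\eta^2m/4}$. Since $T\eta^2\le A$, we get $\mathbb E^\circ(d\mathbb P/d\mathbb P^\circ)^2\le e^{mA/4}$. By Cauchy–Schwarz,

$$\mathbb P^\circ(\mathcal E)\ge e^{-mA/4}\,\mathbb P(\mathcal E)^2.\tag{11}$$

**Step 6: guessing the rest.** Fix any sequence $(a^1,\dots,a^T)$. Consider the event that the initial draws of Probe select the set $I$ above, the scales prescribed by this sequence, and, for each $i\in I$, the empirical distribution of $(a_i^t)_t$. Its probability is at least

$$q_0=(n+1)^{-m}(T+1)^{-Am}|\Omega|^{-T}.$$

An empirical distribution maximizes the likelihood of its sample, so it does at least as well as $x_i^\star$. Probe therefore generates the sequence with probability at least $q_0\,\mathbb P^\circ(a^1,\dots,a^T)$.

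Sum over the sequences in $\mathcal E$ and account for the random output index. By (10) and (11), the success probability is at least

$$\frac{q_0}T\,e^{-mA/4}\Big(\frac\eta{21H}\Big)^2\ge(n+1)^{-m}e^{-3mAL}.$$

The last step uses $T\le mA$ and $\max\{T+1,\,|\Omega|,\,(21H/\eta)^2\}\le e^L$. $\square$

## D Proof of Theorem 3

We use binary actions and rewards in $[-1,1]$. Rescaling rewards to $[0,1]$ changes $\varepsilon$ by a factor of two. Additional actions, states and agents can be added as duplicates or dummies. In this appendix, $\langle x,y\rangle=\frac1d\sum_jx_jy_j$, and $\|\cdot\|$ is the corresponding norm.

### D.1 Construction of the hard games

We need two lemmas, proved in Appendix D.3. The first is a version of the fixed-point lower bound of Hirsch et al. (1989) and Rubinstein (2016).

**Lemma 3.** *For $d\ge C$ there is a random map $f:[-1,1]^d\to[-1,1]^d$ with the following property. If an algorithm evaluates $f$ at most $e^{d/10^5}$ times and outputs $x\in[-1,1]^d$, then with probability at least $3/4$, $f$ is $C$-Lipschitz and $\|f(x)-x\|\ge1/320$.*

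**Lemma 4.** *There is a universal $c_1\in(0,1/128]$ such that the following holds for even $M\ge2$ with $M^2\le c_1H$. Consider a walk $(k_t)$ on $\{0,\dots,M\}$ that moves from $k$ to $k\pm1$ with probabilities $u_k^\pm\in[1/8,3/8]$ and otherwise stays. Suppose $|u_k^+-u_k^-|\le1/M$. Let $\tau$ be the hitting time of $\{0,M\}$. For any function $b$ with $|b|\le1$, define*

$$h(k)=\mathbb E_k\big[\gamma^\tau\mathbb 1\{k_\tau=M\}\big],\qquad g(k)=\mathbb E_k\sum_{t<\tau}\gamma^tb(k_t).$$

*Then*

$$\frac cM\le h(k+1)-h(k)\le\frac CM,\qquad|g(k+1)-g(k)|\le CM,\qquad\mathbb E_{M/2}\sum_{t<\tau}\gamma^t\ge cM^2 .$$

**Parameters.** Let $\rho>0$ be a small universal constant, fixed at the end, and assume $\varepsilon\le\rho\le1/20$. Until $\rho$ is fixed, $c$ and $C$ do not depend on it. Let $M$ be the largest even integer not exceeding $\min\{\sqrt{c_1H},n/8\}$. Put

$$J=\lceil1/\rho\rceil,\qquad w=\frac{\rho M^3}\varepsilon,\qquad d=\Big\lfloor\frac1{2J}\min\Big\{\frac n4,\frac{\rho w^2}{8M}\Big\}\Big\rfloor,\qquad R=2Jd.\tag{12}$$

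Note that $w\ge M^3\ge8$. Define thresholds $\Theta=\{-1+(2\ell-1)/J:\ell\in[J]\}$. Let $\beta(x)$ be $x/w$ clipped to $[-1,1]$.

**States.** There are two *lines* $p\in\{1,2\}$, with states $(p,0),\dots,(p,M)$, and one further state $\top$. Write $\bar p=3-p$. The states $(p,0)$ and $\top$ are absorbing. From $(p,M)$ the game moves to $\top$ or to $(\bar p,M/2)$, each with probability $1/2$. The remaining states are *interior*. In total there are $2M+3\le\sqrt H$ states.

**Agents.** All actions are $\pm1$. There are at most $n$ agents, of three kinds:

- one *sensor*, with action $a_0$;
- one *corrector* for each interior state $(p,k)$, with action $a_{p,k}$;
- for each line $p$, $R$ *voters* $i=(p,j,\theta,\sigma)$, where $j\in[d]$, $\theta\in\Theta$ and $\sigma=\pm1$.

Let $X_p$ be the sum of the actions of the voters of line $p$. These voters also encode a point $Y_p\in[-1,1]^d$:

$$Y_{p,j}=\frac1{2J}\sum_{\theta,\sigma}\sigma\,a_{(p,j,\theta,\sigma)} .$$

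**Transitions.** From an interior state $(p,k)$, the game moves to $(p,k\pm1)$ with probability

$$\frac14+\frac{a_0}{16}\pm\frac{2a_{p,k}+\beta(X_p)}{48}\ \in\ \Big[\frac18,\frac38\Big],\tag{13}$$

and otherwise stays.

**Rewards.** Let $F_1=f$, and let $F_2$ be the identity. All rewards are zero except the following.

- The sensor receives $1$ at $\top$.
- Corrector $(p,k)$ receives $-\mathbb 1\{a_{p,k}\ne a_0\}$ at $(p,k)$.
- Voter $i=(p,j,\theta,\sigma)$ receives $-\rho\,a_i\,\beta(X_p-a_i)$ at interior states of line $p$. She receives $\sigma\big(F_p(Y_{\bar p})_j-\theta\big)/2$ at interior states of line $\bar p$.

The kernel does not depend on $f$, and one sample can be simulated with one evaluation of $f$.

### D.2 Proof pipeline

Let $\pi$ be any $\varepsilon$-stationary CCE. We extract from it an approximate fixed point of $f$.

**Step 1: the walk has almost no drift.** Fix a line $p$. Let $u_k^\pm$ be the probabilities (13) averaged under $\pi$. Define $h$ as in Lemma 4 and put $\nabla_k=h(k+1)-h(k)$. A walk from $k$ to $M$ must pass through $k+1$, so $\nabla_k\ge0$. Also $\sum_k\nabla_k=1$, and

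$$u_k^+\nabla_k-u_k^-\nabla_{k-1}=(\gamma^{-1}-1)h(k)\in[0,2/H].\tag{14}$$

We claim that $|\nabla_k-\nabla_{k-1}|<64/H$. Suppose this fails at $s=(p,k)$, and let $e$ be the sign of $\nabla_k-\nabla_{k-1}$.

*The sensor plays $e$ with high probability.* Her value on the line is $h(\cdot)V_0^\pi(p,M)$, and $V_0^\pi(p,M)\ge H/4$. Switching from $-e$ to $e$ at $s$ raises her Q-value by

$$\tfrac\gamma8V_0^\pi(p,M)\,|\nabla_k-\nabla_{k-1}|\ge1 .$$

Her action enters (13) additively, so she can reproduce the kernel at every other state by playing her marginal independently. The deviation that changes only $s$ thus gains at least $\mathbb P_{\pi(s)}(a_0\ne e)$ when starting from $s$. This probability is therefore at most $\varepsilon$.

*So does the corrector.* Let $G'$ be the occupancy matrix when the corrector of $s$ always plays $e$. We have

$$1/G_\pi(s,s)=1-\gamma+\gamma u_k^+(1-q_+)+\gamma u_k^-(1-q_-),$$

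where $q_\pm$ are the discounted probabilities of hitting $s$ from its two neighbors. These do not depend on play at $s$. Hence (13) gives $G'(s,s)\le3G_\pi(s,s)$. Her equilibrium condition is

$$G_\pi(s,s)\,\mathbb P_{\pi(s)}(a_{p,k}\ne a_0)\le G'(s,s)\,\mathbb P_{\pi(s)}(a_0\ne e)+\varepsilon .$$

It implies $\mathbb P_{\pi(s)}(a_{p,k}\ne e)\le5\varepsilon\le1/4$. Consequently $e(u_k^+-u_k^-)\ge0$.

If $e=1$, the left side of (14) is now at least $8/H$. If $e=-1$, it is negative. Both are impossible, which proves the claim.

It follows that $|\nabla_k-1/M|\le64M/H\le1/(2M)$. By (14), $|u_k^+-u_k^-|\nabla_k\le26/H$, and so

$$|u_k^+-u_k^-|\le52M/H\le1/(2M).$$

A deviation by one voter changes this drift by at most $1/(12w)\le1/(2M)$. Thus Lemma 4 applies both under $\pi$ and under any such deviation.

**Step 2: each voter faces a slope of definite sign.** Let $\mu_p(k)$ be the expected discounted number of visits to the interior state $(p,k)$ under $\pi$, starting from $(p,M/2)$ and stopping at an end of the line. By Lemma 4, $N_p=\sum_k\mu_p(k)\ge cM^2$. Let $\mathbb E_p$ average over $k\sim\mu_p/N_p$ and $a\sim\pi(p,k)$. Define

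$$v_p=\mathbb E_{\bar p}F_p(Y_{\bar p}).$$

For voter $i=(p,j,\theta,\sigma)$, put $a_i^\star=\sigma\operatorname{sign}(v_{p,j}-\theta)$, with $\operatorname{sign}0=1$, and $m_i=|v_{p,j}-\theta|$. The actions $a_i^\star$ sum to zero over the voters of each line.

Let $U_i$ be her value when she always plays $a_i^\star$. By Lemma 4,

$$U_i(p,k)=h_i(k)\,U_i(p,M)+g_i(k).$$

Here the increments of $h_i$ lie in $[c/M,C/M]$. The increments of $g_i$ are at most $C\rho M$ in absolute value, so $|g_i|\le C\rho M^2$.

Her deviation has no effect on line $\bar p$. Following one passage through that line gives

$$U_i(p,M)=\tfrac\gamma4N_{\bar p}\,\sigma(v_{p,j}-\theta)+\xi\,U_i(p,M/2)$$

for some $\xi\in[0,1/4]$. Solving these two equations shows that $a_i^\star U_i(p,M)\ge cM^2m_i-C\rho M^2$. At every interior $k$, therefore,

$$a_i^\star\big(U_i(p,k+1)-U_i(p,k-1)\big)\ge cMm_i-C\rho M.\tag{15}$$

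**Step 3: most voters play $a_i^\star$.** Let $\mathsf{gain}_i(k,a)$ be the one-step gain from replacing $a_i$ by $a_i^\star$ at $(p,k)$, with continuation value $U_i$. It is zero if $a_i=a_i^\star$. Otherwise it equals

$$\rho(a_i-a_i^\star)\beta(X_p-a_i)+\frac{\gamma\chi_i}{48}\,a_i^\star\big(U_i(p,k+1)-U_i(p,k-1)\big),$$

where $\chi_i=|\beta(X_p+2a_i^\star)-\beta(X_p)|\le2/w$. Equality holds when $|X_p|\le w/2$.

In what follows, sums over $i$ run over the voters of line $p$. Let

$$\mathsf{err}(a)=\frac1R\sum_im_i\,\mathbb 1\{a_i\ne a_i^\star\}\le2 .$$

Use $\sum_ia_i^\star=0$, the $1/w$-Lipschitz property of $\beta$, and (15). For some $c\le1$,

$$\sum_i\mathsf{gain}_i(k,a)\ge\rho X_p\beta(X_p)+\frac{MR}w\Big(c\,\mathsf{err}(a)\,\mathbb 1\{|X_p|\le w/2\}-C\rho\Big).$$

The first term is nonnegative. When $|X_p|>w/2$, it is at least $\rho w/4\ge2MR/w$ by (12). So for *every* joint action,

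$$\sum_i\mathsf{gain}_i(k,a)\ge\frac{MR}w\big(c\,\mathsf{err}(a)-C\rho\big).\tag{16}$$

Now apply the identity $U_i-V_i^\pi=G_\pi\big[(I-\gamma P_\pi)U_i-r_i^\pi\big]$. The bracket equals the mean of $\mathsf{gain}_i$ at interior states of line $p$, and it vanishes elsewhere. Every entry into the line occurs at its midpoint. Hence $G_\pi((p,M/2),(p,k))=n_p\mu_p(k)$ for some $n_p\ge1$. The equilibrium conditions at $(p,M/2)$ give

$$n_pN_p\;\mathbb E_p\sum_i\mathsf{gain}_i\le R\varepsilon .$$

Together with (16), this yields

$$\mathbb E_p\,\mathsf{err}\le C\rho+C\varepsilon w/M^3\le C\rho .$$

**Step 4: extracting a fixed point.** At most a $2\sqrt\rho$ fraction of the voters have $m_i<\sqrt\rho$. So the expected fraction with $a_i\ne a_i^\star$ is at most $C\sqrt\rho$.

If all voters play $a_i^\star$, then $Y_p$ is within $1/J$ of $v_p$ in every coordinate. Changing a fraction $x$ of the votes moves $Y_p$ by at most $2\sqrt x$. Hence

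$$\mathbb E_p\|Y_p-v_p\|\le C\rho^{1/4}.$$

Recall that $v_2=\mathbb E_1Y_1$ and $v_1=\mathbb E_2f(Y_2)$. Whenever $f$ is $C$-Lipschitz,

$$\|f(v_2)-v_2\|\le\mathbb E_2\|f(v_2)-f(Y_2)\|+\mathbb E_1\|v_1-Y_1\|\le C\rho^{1/4}.$$

Fix $\rho$ so that the right side is below $1/320$. The point $v_2$ can be computed from $\pi$ and the known kernel, with no evaluation of $f$. By Lemma 3, a learner that succeeds with probability $1/2$ needs more than $e^{d/10^5}$ samples.

Finally, for $n,H\ge C$, (12) shows that $d$ is large enough for Lemma 3, and that

$$d\ge c\min\{n,M^5/\varepsilon^2\}\ge c\min\{n,H^{5/2}/\varepsilon^2\}.\qquad\square$$

### D.3 Proofs of auxiliary lemmas

#### D.3.1 Proof of Lemma 3

The map follows the constructions of Lin and Sternfeld (1985) and Hirsch et al. (1989). The query argument is the usual one for random chains, as in Woodworth and Srebro (2016).

**The map.** Let $Q=\lfloor e^{d/10^5}\rfloor$ and $B=5Q+6$. Draw $e_0,\dots,e_B$ independently and uniformly from $\{\pm1\}^d$. By Hoeffding's inequality, the event

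$$|\langle e_k,e_l\rangle|\le0.01\quad\text{for all }k\ne l\tag{17}$$

fails with probability at most $(B+1)^2e^{-d/20000}$.

Let $Z:\mathbb R\to[-1,1]^d$ interpolate linearly between the points $Z(k)=e_k$, and be constant on each side outside $[0,B]$. Let $z(x)$ be $40$ times the distance from $x$ to this curve. Put

$$y_k(x)=\big(\langle x,e_k\rangle-\tfrac14\big)_+,\qquad t(x)=\frac{\sum_kk\,y_k(x)}{\sum_ky_k(x)},$$

with $0/0=0$. Call $k$ *active* at $x$ if $y_k(x)>0$. Writing $z=z(x)$ and $t=t(x)$, define

$$f(x)=\begin{cases}Z(t+4-8z),&z\le1,\\ (2-z)\,Z(t-4)+(z-1)\,e_0,&1\le z\le2,\\ e_0,&z\ge2.\end{cases}$$

**Lipschitz continuity.** Assume (17). Suppose $\|x-Z(\tau)\|\le3/40$ with $\tau\in[k,k+1]\subseteq[0,B]$. Then only $k$ and $k+1$ can be active, and

$$\langle x,e_k+e_{k+1}\rangle\ge0.84.\tag{18}$$

So $y_k+y_{k+1}\ge1/3$. On this ball, $t$ lies in $[k,k+1]$ and is $3$-Lipschitz, which makes $f$ $C$-Lipschitz there.

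Two points at distance at most $1/40$ either lie in one such ball or are both mapped to $e_0$. For points farther apart, it suffices that the cube has diameter $2$.

**Displacement.** Assume (17), and suppose no index above $B-6$ is active at $x$. If $z\ge2$ or $1/8\le z\le1$, then $f(x)$ lies on the curve, so $\|f(x)-x\|\ge1/320$.

In the remaining cases, let the point of the curve nearest to $x$ lie on $[e_k,e_{k+1}]$. Then $k\le B-6$.

- If $z<1/8$, then $f(x)$ is a convex combination of $e_{k+3},e_{k+4},e_{k+5}$.
- If $1<z<2$ and $k\ge1$, then $f(x)$ is a convex combination of vectors $e_l$ with $l<k$.
- If $1<z<2$ and $k=0$, then $f(x)=e_0$, which is at distance at least $1/40$ from $x$.

In the first two cases $\langle f(x),e_k+e_{k+1}\rangle\le0.02$, so (18) gives $\|f(x)-x\|\ge0.41$.

**Queries.** Let $f_l$ be the map built in the same way from $e_0,\dots,e_{l+5}$ alone. Under (17), $f(x)=f_l(x)$ whenever no index above $l$ is active at $x$. Indeed, if $z(x)\ge2$, both maps return $e_0$. Otherwise the nearest segment has $k\le l$, and the formula uses only indices up to $k+5$.

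Simulate the algorithm, answering its $j$-th query with $f_{5(j-1)}$ and treating its output as query $Q+1$. The $j$-th query is then independent of all $e_l$ with $l>5(j-1)$. Each such index is active at that query with probability at most $e^{-d/32}$.

If none of these events occurs and (17) holds, the simulation agrees with the true run, and the output has no active index above $B-6$. The total failure probability is at most

$$(Q+1)(B+1)e^{-d/32}+(B+1)^2e^{-d/20000},$$

which is below $1/4$ for $d\ge C$. $\square$

#### D.3.2 Proof of Lemma 4

Let $y$ be either $h$ or $g$, taking $b=0$ in the first case. Put $\nabla_k=y(k+1)-y(k)$. The Bellman equation reads

$$u_k^+\nabla_k-u_k^-\nabla_{k-1}=\xi_k:=(\gamma^{-1}-1)y(k)-\gamma^{-1}b(k).$$

Since $|\log(u_k^-/u_k^+)|\le8/M$, every product of consecutive ratios $u_k^-/u_k^+$ lies in $[e^{-8},e^8]$. Let $\Pi_k=\prod_{j=1}^k(u_j^-/u_j^+)$. Unrolling the recursion gives $\nabla_k=\Pi_k\nabla_0+O(M\|\xi\|_\infty)$. Summing over $k$ eliminates $\nabla_0$:

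$$\nabla_k=\frac{\Pi_k}{\sum_{j<M}\Pi_j}\big(y(M)-y(0)\big)+O(M\|\xi\|_\infty).$$

For $y=h$, the main term lies in $[e^{-16}/M,e^{16}/M]$ and the error is $O(M/H)=O(c_1/M)$. A small enough $c_1$ gives the first claim. For $y=g$, the main term vanishes, and $|g|\le H$ gives $\|\xi\|_\infty\le4$. This proves the second claim.

For the third claim, let $t_0=\lfloor M^2/32\rfloor$. The drift accumulated in $t_0$ steps is at most $M/32$. By Kolmogorov's inequality, the martingale part stays below $M/4$ in absolute value with probability at least $1/2$. On that event $\tau>t_0$, and $\sum_{t\le t_0}\gamma^t\ge M^2/64$. $\square$
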